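\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\ms}{\eqref{eq:ms}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ql}{Q_{\mathrm{lin}}}
\newcommand{\NF}[1]{$(\mathcal{NF}_{#1})$}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\mathrm{span}\{#1\}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Linearization of mechanical control systems\\ by mechanical dynamic compensators}
\author{Claude}
\date{Autonomous unpublished manuscript}
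\maketitle

\section*{Abstract}
We study local linearization of mechanical control systems, given by a symmetric affine connection and positional forces, by regular dynamic compensators that are themselves mechanical. Neither the outputs nor the size of the compensator are prescribed. Let the system have $n$ degrees of freedom and $m<n$ controls. If $m\le3$ or $m=n-1$, we prove that at generic points linearizability is equivalent to an explicit normal form, and that $m-1$ additional degrees of freedom suffice. The normal form theorem fails for every other pair $(n,m)$. For two controls we obtain, at generic points, necessary and sufficient conditions that can be checked on the configuration manifold by differentiation and algebraic operations. In general there is neither a bound nor a test. For $(n,m)=(12,9)$ the number of additional degrees of freedom needed is unbounded, and for polynomial systems of unrestricted dimension the problem is undecidable.

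\section{Introduction}

This paper treats the problem of dynamic mechanical feedback linearization, shortly DMF-linearization. Given a mechanical control system, we may attach to it virtual degrees of freedom, and we ask that the extended mechanical system be linear in suitable configuration coordinates.

The static problem was solved by Nowicki and Respondek, without outputs in \cite{aut,tac} and with outputs in \cite{io}. They also observed \cite[Proposition 2]{io} that the systems they linearize are flat in a special way: the configurations are functions of the \emph{even-order} derivatives of a flat output. The planar aircraft and the quadrotor have the same property, although they are not static feedback linearizable. This suggests a dynamic theory.

For general control systems, the main difficulty of dynamic linearization \cite{clm,flmr} is that the size of the compensator is not known in advance. The classical verifiable characterizations either concern special classes, such as single-input systems \cite{clm} and two-input driftless systems \cite{mr}, or restrict the compensator or the flat output beforehand. Nicolau and Respondek \cite{nic} treat one-fold prolongations. Gst\"ottner, Kolar and Sch\"oberl \cite{gks} treat two inputs and endogenous feedback of dimension at most two. Rathinam and Murray \cite{rm} treat Lagrangian systems with $m=n-1$ and flat outputs depending on configurations. See \cite{hgs} for recent work on prolongations. In contrast, we allow mechanical compensators of any size, endogenous or not, and we ask:
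\begin{enumerate}[Q1.]
\item Which mechanical systems can be linearized by a mechanical compensator?
\item Can the size of the compensator be bounded in terms of $n$ and $m$?
\item Can linearizability be tested on the configuration manifold, as in the static case?
\end{enumerate}

All our results are local and concern regular compensators. Theorem \ref{thm:nf} answers Q1 and Q2 at generic points when $m\le3$ or $m=n-1$, and shows that this is the exact range of validity of our normal form. Theorem \ref{thm:two} answers Q3 at generic points for $m=2$ and any $n$. Theorem \ref{thm:neg} shows that, without restrictions on the dimensions, the answers to Q2 and Q3 are negative.

In Section \ref{sec:PF}, we state the problem and introduce the normal form. In Section \ref{sec:MC}, we describe linearizing compensators geometrically. Section \ref{sec:MR} contains the main results and their proofs, and Section \ref{sec:EX} applies them to physical systems. Two auxiliary facts are proved in the Appendix.

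\section{Problem formulation}\label{sec:PF}

All objects are $C^\infty$-smooth, $\N=\{0,1,2,\dots\}$, and repeated indices $i,j$ in products are summed. Following \cite{bullo,io}, a mechanical control system on an $n$-dimensional manifold $Q$ is
\begin{equation}\label{eq:ms}\tag{$\mathcal{MS}$}
\nabla_{\dot x}\dot x=\ddot x+\Gamma(x)(\dot x,\dot x)=e(x)+\sum_{r=1}^m g_r(x)u_r ,
\end{equation}
where $\nabla$ is a symmetric affine connection, not necessarily metric, and $e,g_1,\dots,g_m$ are vector fields. We assume that $\G=\spn{g_1,\dots,g_m}$ has constant rank $m$, with $1\le m<n$. Two systems are \emph{MF-equivalent} if they are related by a diffeomorphism of configurations and a feedback $u=\gamma(x)(\dot x,\dot x)+\alpha(x)+\beta(x)\tilde u$ with $\beta$ invertible. Every controllable linear mechanical system $\ddot z=Ez+B\tilde u$ with $m$ independent controls is MF-equivalent to
\begin{equation}\label{eq:lms}\tag{$\mathcal{LMS}$}
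\ddot z_\ell^{\,j}=z_\ell^{j+1}\quad(1\le j<N_\ell),\qquad \ddot z_\ell^{N_\ell}=\tilde u_\ell,\qquad 1\le\ell\le m.
\end{equation}
Its trajectories are given by $m$ arbitrary functions $z_\ell(t)=z^1_\ell(t)$. A system that is locally MF-equivalent to \eqref{eq:lms} is called \emph{MF-linearizable}.

A \emph{mechanical compensator} with $d$ degrees of freedom $w\in\R^d$ is
\begin{equation}\label{eq:comp}
\begin{split}
u&=\gamma(\bar x)(\dot{\bar x},\dot{\bar x})+\alpha(\bar x)+\beta(\bar x)\tilde u,\\
\ddot w&=\gamma'(\bar x)(\dot{\bar x},\dot{\bar x})+\alpha'(\bar x)+\beta'(\bar x)\tilde u,
\end{split}
\end{equation}
where $\bar x=(x,w)$ and $\tilde u\in\R^m$. The compensated system is mechanical, with configurations $\bar x$. The compensator is \emph{regular} if, for each $k\ge0$, the induced map
\begin{equation}\label{eq:jets}
(\bar x,\dot{\bar x},\tilde u,\dots,\tilde u^{(k)})\longmapsto(x,\dot x,u,\dots,u^{(k)})
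\end{equation}
is a submersion on an open and dense set. This is the usual requirement that no control be lost.

\begin{definition}
The system \ms{} is \emph{DMF-linearizable at $x_0$} if there is a regular compensator \eqref{eq:comp}, defined around some $(x_0,w_0)$, for which the compensated system is MF-linearizable around $(x_0,w_0)$. The open set of all such $x_0$ is denoted by $\Ql$.
\end{definition}

As in \cite{io}, the notion is local in configurations and global in velocities. The point $x_0$ need not be an equilibrium.

For $0\le d\le m-1$ we introduce the following normal form, in coordinates $x=(y,\vartheta)$ with $y=(y^j_\ell)$ and $\vartheta=(\vartheta_{d+1},\dots,\vartheta_m)$:
\begin{equation}\tag{$\mathcal{NF}_d$}
\begin{aligned}
\ddot y_\ell^{\,j}&=y_\ell^{j+1}, &&1\le\ell\le m,\quad 1\le j<\nu_\ell,\\
\ddot y_s^{\nu_s}&=u_s, &&1\le s\le d,\\
\ddot y_\ell^{\nu_\ell}&=c_\ell(x)+\sum_{s=1}^d b_{\ell s}(x)u_s,\qquad \ddot\vartheta_\ell=u_\ell,\quad &&d<\ell\le m.
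\end{aligned}
\end{equation}
Here $\nu_\ell\ge1$. We say that \ms{} \emph{has the form \NF{d} at $x_0$} if it is MF-equivalent to it around $x_0$ and, for some $u^0\in\R^d$,
\begin{equation}\label{eq:nd}
\det\frac{\partial(c+bu^0)}{\partial\vartheta}(x_0)\ne0 .
\end{equation}
The variables $\vartheta$ steer the set of accelerations available to a linear mechanical system, as the attitude of an aircraft steers its thrust.

There is a second source of linearizable systems. Let $W(t,\theta)$ be any function and $\theta(t)$ any curve. Let $f,f_i,f_{ij}$ be the values of $W,\partial_{\theta^i}W,\partial_{\theta^i}\partial_{\theta^j}W$ at $(t,\theta(t))$. The chain rule gives
\begin{equation}\label{eq:id}
\ddot f-f_i\ddot\theta^i-2\dot f_i\dot\theta^i+f_{ij}\dot\theta^i\dot\theta^j=(\partial_t^2W)(t,\theta(t)),
\end{equation}
and the left-hand side has the form of a mechanical equation.

\medskip\noindent\textbf{Example 1:} Consider the system with 6 degrees of freedom
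\begin{equation}\label{eq:ex}
\ddot y_1+\theta\ddot y_2=f_2,\qquad \ddot f_0-f_1\ddot\theta-2\dot f_1\dot\theta+f_2\dot\theta^2=\theta ,
\end{equation}
whose 4 controls are the accelerations of $y_2,\theta,f_1,f_2$. Given small functions $z_1(t),\dots,z_4(t)$, put
\[
W(t,\theta)=z_3+\theta z_4+\tfrac12\theta^2\ddot z_1+\tfrac16\theta^3\ddot z_2 ,
\]
and define $\theta(t)$ implicitly by $\partial_t^2W=\theta$. Set $y_1=z_1$, $y_2=z_2$ and $f_j=\partial_\theta^jW$. By \eqref{eq:id}, this is a trajectory of \eqref{eq:ex}, expressed through even derivatives of the $z_\ell$. We will see that \eqref{eq:ex} is DMF-linearizable at $0$ but nowhere has a form \NF{d}.

\section{Mechanical compensators}\label{sec:MC}

Let $J\subset \mathrm T^*Q$ be the annihilator of $\G$. A curve is a trajectory of \ms{} if and only if
\begin{equation}\label{eq:om}
\frac{\dd}{\dd t}\,\omega(\dot x)-(\nabla_{\dot x}\omega)(\dot x)=\omega(e)\qquad\text{for all sections $\omega$ of $J$}.
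\end{equation}
Neither $\nabla\omega$ nor $\omega(e)$ changes under mechanical feedback. In examples, we read the symmetric part of $\nabla\omega$ from \eqref{eq:om} and its skew part from $\dd\omega$. Let $J_1$ be spanned by all $\omega$ and $\nabla_X\omega$, and let $\G_1\subset\G$ be its annihilator. Thus a section $\xi$ of $\G$ lies in $\G_1$ if and only if $\nabla_X\xi\in\G$ for all $X$. For $m=n-1$, this distribution goes back to \cite{rm}.

Let $V=\R^N$, where $N=n+d$, be the configuration space of \eqref{eq:lms}, which we write as $\ddot z=Ez+B\tilde u$. A linearizing compensator gives a submersion
\[
\phi:U\to Q,\qquad x=\phi(z),\qquad U\subset V\text{ open},
\]
that maps trajectories of \eqref{eq:lms} into trajectories of \ms. Conversely, given such a submersion, complete $\phi$ to coordinates $(x,w)$ on $U$. Differentiating twice gives a compensator \eqref{eq:comp}. We call $\phi$ regular if this compensator is regular. We always take $U$ and the fibres of $\phi$ connected.

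Identify the linear function $z_\ell^j$ with $\sigma^{j-1}$ times the $\ell$-th basis vector of $\M=\R[\sigma]^m$. Then $V^*\subset\M$, and $\sigma$ stands for $\dd^2/\dd t^2$: if $a\in V^*$ and $aB=0$, then $\sigma a=aE\in V^*$. Since $\sigma$ raises degrees,
\begin{equation}\label{eq:noinv}
\text{no nonzero finite-dimensional subspace of $\M$ is $\sigma$-invariant.}
\end{equation}

We view one-forms on $U$ as maps $U\to V^*$. Let $T(z)\subset V^*$ be the $n$-dimensional annihilator of $\ker\dd\phi(z)$. Let $F_j(z)\subset V^*$ be spanned by the values at $z$ of the partial derivatives of order at most $j$ of the maps $\phi^*\omega$, where $\omega$ runs over the sections of $J$. Thus $F_0\subset F_1\subset\cdots$ is the osculating flag of $z\mapsto F_0(z)$, a classical tool of projective differential geometry \cite{gh}.

\begin{lemma}\label{lem:basic}
Let $\omega$ be a section of $J$ and $a=\phi^*\omega$. Then, for $Z\in V$,
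\begin{equation}\label{eq:basic}
\partial_Za=\phi^*(\nabla_{\dd\phi(Z)}\omega),\qquad aB=0,\qquad \pr{\sigma a(z)}{z}=\omega(e)(\phi(z)).
\end{equation}
Moreover,
\begin{equation}\label{eq:incl}
F_1=\phi^*J_1,\qquad F_2\subset T,\qquad \sigma F_0\subset T .
\end{equation}
For an arbitrary curve $z(t)$ in $U$, the curve $\phi(z(t))$ is a trajectory of \ms{} if and only if
\begin{equation}\label{eq:slice}
\pr{a}{\ddot z}=\pr{\sigma a}{z}\qquad\text{for all }a\in F_0(z(t)).
\end{equation}
\end{lemma}

\begin{proof}
Along $x=\phi(z)$, the left-hand side of \eqref{eq:om} equals
\[
\pr{a}{\ddot z}+\pr{\partial_{\dot z}a}{\dot z}-(\nabla_{\dot x}\omega)(\dot x).
\]
For $\ddot z=Ez+B\tilde u$ this equals $\omega(e)$, whatever $\dot z$ and $\tilde u$ are. This gives the last two identities in \eqref{eq:basic}. It also shows that the bilinear forms $\pr{\partial_Za}{Z'}$ and $(\nabla_{\dd\phi(Z)}\omega)(\dd\phi(Z'))$ have the same symmetric part. Their skew parts agree because $\dd\phi^*\omega=\phi^*\dd\omega$. This proves \eqref{eq:basic}, \eqref{eq:slice} and $F_1=\phi^*J_1$.

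Let $K\in\ker\dd\phi(z)$. By \eqref{eq:basic}, $\partial_Ka=0$, so $a=a_Q\circ\phi$ for a $V^*$-valued map $a_Q$ on $\phi(U)$. Differentiating the last identity of \eqref{eq:basic} along $K$ gives $\pr{\sigma a}{K}=0$. Hence $\sigma F_0\subset T$.

Next, $a'=\phi^*(\nabla_X\omega)=(Xa_Q)\circ\phi$ is also constant along the fibres. Since $a'$ is the pullback of a one-form,
\[
0=\dd a'(Z,K)=\pr{\partial_Za'}{K}-\pr{\partial_Ka'}{Z}=\pr{\partial_Za'}{K}.
\]
Hence $F_2\subset T$.
\end{proof}

The next lemma collects what we need about regularity.

\begin{lemma}\label{lem:reg}
\begin{enumerate}[(i)]
\item Let $\phi$ be regular. If a constant $\zeta\in V^*$ satisfies $\zeta,\sigma\zeta\in T(z)$ for all $z$, then $\zeta\in F_0(z)$ for all $z$.
\item Let $\phi$ be regular, and let $h_1,h_2$ be functions on $Q$ whose differentials are independent on $\G$. Then there is no $\zeta\in\M$ such that both $\dd(h_1\circ\phi)$ and $\dd(h_2\circ\phi)$ take values in $\R(\sigma)\zeta$ on an open set.
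\item Let \ms{} be analytic with $e(x_0)=0$, and let $(h_1,\dots,h_m)$ be a linear flat output of its linear approximation at $x_0$. Let $\phi$ be an analytic map with $\phi(0)=x_0$ that sends trajectories of \eqref{eq:lms} to trajectories of \ms. If the vectors $\dd(h_\ell\circ\phi)(0)\in\M$ are independent over $\R(\sigma)$, then $\phi$ is a regular submersion near $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\zeta=h\circ\phi$ and $\sigma\zeta=h'\circ\phi$ for functions $h,h'$ on $\phi(U)$, and $\ddot h=h'$ along the compensated system. By regularity, this identity holds on an open set of triples $(x,\dot x,u)$ whose projection is dense in $\phi(U)$. Hence $L_{g_r}h=0$ for all $r$, that is, $\dd h\in J$.

(ii) Suppose that $\zeta$ exists, and write $\M\cap\R(\sigma)\zeta=\R[\sigma]\zeta_0$. Then $h=(h_1,h_2)$ is, locally along the compensated system, a function of $\zeta_0,\ddot\zeta_0,\dots,\zeta_0^{(2N)}$. So the map to $(\ddot h,\dots,h^{(k+2)})$ has rank at most $2N+k+3$. By regularity and the assumption on $h$, its generic rank is $2(k+1)$. This is impossible for large $k$.

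(iii) The differential of \eqref{eq:jets} at the rest point is the corresponding map for the linear approximations. A nonzero linear function on its target is a nontrivial combination of time derivatives of the $h_\ell$. By the independence assumption, it pulls back to a nontrivial combination of time derivatives of the $z_\ell$. So $\phi$ and all the maps \eqref{eq:jets} are submersions at the rest point. By analyticity, the latter are submersions on open and dense sets.
\end{proof}

Let $\Omega\subset V^*$ be the span of all $F_0(z)$, $z\in U$, and put
\[
F'(z)=\{a\in F_0(z):\ \sigma a\in\Omega\}.
\]
Call $U$ \emph{adapted} if every nonempty open subset of $U$ gives the same $\Omega$, and $F_1,F_2,F_3,F'$ have constant ranks. Every nonempty open set contains an adapted one: first minimize $\dim\Omega$ over its open subsets, then shrink. On an adapted set $F'\neq F_0$, since otherwise $\sigma\Omega\subset\Omega$, contrary to \eqref{eq:noinv}. All $F_j$ lie in $\Omega$, so \eqref{eq:incl} gives
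\begin{equation}\label{eq:flag}
F_0\subset F_1\subset F_2\subset T\cap\Omega\subsetneq T,\qquad \dim T/F_0=m .
\end{equation}
For small $m$ this leaves very little room, which is the reason behind Theorem \ref{thm:nf}.

\section{Main results}\label{sec:MR}

We start with an obstruction valid in all dimensions: a mechanical compensator cannot remove curvature that static feedback cannot remove. Compare \cite{bs,aut} for the static case.

\begin{proposition}\label{prop:curv}
If $x_0\in\Ql$, then \ms{} is MF-equivalent around $x_0$ to a system with $\Gamma=0$. Moreover, $\G_1(x_0)\ne0$.
\end{proposition}

\begin{proof}
Let $\phi(z_0)=x_0$, and let $S$ be an affine $n$-plane through $z_0$ transversal to the fibre. Then $\phi|_S$ is a local diffeomorphism. In affine coordinates of $S$, the equations \eqref{eq:slice} contain no velocities. So $\Gamma$ takes values in $\G$ and can be removed by feedback. By \eqref{eq:flag}, $\dim J_1<n$ on a dense subset of $\Ql$, hence on all of $\Ql$.
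\end{proof}

\begin{theorem}\label{thm:nf}
\begin{enumerate}[(i)]
\item If \ms{} has the form \NF{d} at $x_0$, then it is DMF-linearizable at $x_0$ by a compensator with $d$ degrees of freedom.
\item Assume that $m\le3$ or $m=n-1$. Then at every point of an open and dense subset of $\Ql$, the system has the form \NF{d} for some $d\le m-1$.
\item For every other pair $(n,m)$, that is, for $4\le m\le n-2$, there is a system that is DMF-linearizable at an equilibrium and nowhere has a form \NF{d}.
\end{enumerate}
\end{theorem}

\begin{remark}
In (ii), the given compensator may be arbitrarily large and need not be endogenous. The theorem replaces it by a static mechanical feedback followed by double integrators on $d$ of the controls.
\end{remark}

\begin{proof}
\emph{Sufficiency (i).} Put $u_s=w_s$ and $\ddot w_s=\tilde u_s$ for $s\le d$, and keep the other controls. This compensator is regular. By \eqref{eq:nd}, the functions $(y,w,c+bw)$ are coordinates around $(x_0,u^0)$. The last $m$ of them extend the $m$ chains $y_\ell$ by one step. Their accelerations are affine in the controls, with an invertible matrix. Taking these accelerations as new controls is a mechanical feedback, and it gives \eqref{eq:lms}.

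\medskip\emph{Necessity (ii).} The set of points with a normal form is open. It is therefore enough to find one such point in $\phi(U)$ whenever $\phi$ is regular and $U$ is adapted.

\emph{Step 1: the subspace $F'(z)$ does not depend on $z$.} If $m=n-1$, then $F_0$ is a line and $F'=0$. Assume $m\le3$.

Suppose first that $F_j=F_{j+1}$ for some $j\le2$. Then $F_j$ is stable under differentiation, hence constant, and so $\Omega=F_j\subset T$. Lemma \ref{lem:reg}(i) gives $\Omega\cap\sigma^{-1}\Omega\subset F_0$. Hence $F'=\Omega\cap\sigma^{-1}\Omega$ is constant.

Otherwise $F_0\subsetneq F_1\subsetneq F_2$, and \eqref{eq:flag} forces $m=3$ and
\[
F_1=F_0\oplus\R a_1,\qquad F_2=F_1\oplus\R a_2=T\cap\Omega,\qquad T=F_2+\sigma F_0
\]
for local sections $a_1,a_2$. Since $T\cap\Omega$ has codimension one in $T$, the bundle $F'$ has codimension one in $F_0$.

Let $\dd$ denote here the differential of $V^*$-valued maps. For a section $a$ of $F_0$ write $\dd a\equiv\pi_a\,a_1$ modulo $F_0$. Write also $\dd a_1\equiv\pi\,a_2$ modulo $F_1$. The one-form $\pi$ does not vanish, and $a\mapsto\pi_a$ is a nowhere vanishing bundle map. Reducing $\dd\dd a=0$ modulo $F_1$ gives $\pi_a\wedge\pi=0$. Hence $a\mapsto\pi_a$ has rank one, and its kernel
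\[
F_{-1}=\{a\in F_0:\ \partial_Za\in F_0\text{ for all }Z\}
\]
has codimension one in $F_0$.

We claim that $F_{-1}\subset F'$. If not, there is a section $a$ of $F_{-1}$ with $\sigma a\notin\Omega$ on an open set. The line $(\sigma F_0+\Omega)/\Omega$ is spanned by $\sigma a$ and contains its derivatives, so it is constant there. Since $U$ is adapted, $(\sigma\Omega+\Omega)/\Omega$ is this line. Thus $\Omega\cap\sigma^{-1}\Omega$ has codimension one in $\Omega$. By \eqref{eq:noinv} and Lemma \ref{lem:chain} of the Appendix, $\Omega$ is spanned by a single chain $\zeta,\sigma\zeta,\dots,\sigma^{\nu-1}\zeta$. Then $T\subset\Omega+\sigma\Omega\subset\R[\sigma]\zeta$, which contradicts Lemma \ref{lem:reg}(ii).

Comparing dimensions gives $F'=F_{-1}$. For a section $a$ of $F'$, we now have both $\partial_Za\in F_0$ and $\sigma\partial_Za=\partial_Z(\sigma a)\in\Omega$. Thus $F'$ is stable under differentiation, hence constant.

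\emph{Step 2: construction of the normal form.} Fix $z_0\in U$. Let $a^1,\dots,a^k$, with $k\ge1$, complete a basis of $F'$ to a frame of $F_0$. The covectors $\sigma a^\alpha(z_0)$ are independent modulo $\Omega$. So there are vectors $Z_1,\dots,Z_k\in V$, annihilated by $\Omega$, with
\[
\pr{\sigma a^\alpha(z_0)}{Z_\beta}=\delta^\alpha_\beta .
\]
Since $\sigma a^\alpha(z_0)\in T(z_0)$, the vectors $\dd\phi(Z_\beta)$ are independent. Choose a complement $S_0$ of $\ker\dd\phi(z_0)$ containing the $Z_\beta$, and use $S=z_0+S_0$ as a chart of $Q$.

Let $Y\subset S_0^*$ be the annihilator of the $Z_\beta$. Restriction to $S_0$ maps $F'+\sigma F'\subset T(z_0)\cap\Omega$ injectively into $Y$, and
\[
\dim Y-\dim F'=(n-k)-(n-m-k)=m.
\]
By \eqref{eq:noinv} and Lemma \ref{lem:chain}, $Y$ has a basis of $m$ chains whose non-final elements span $F'$. Lift this basis to linear functions $y^j_\ell$ on $V$, lifting the chains of length at least two to $F'+\sigma F'$. Complete the $y^j_\ell$ to affine coordinates $(y,\vartheta)$ on $S$ whose $\vartheta$-directions are the $Z_\beta$.

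For $a\in F'$, the equations \eqref{eq:slice} are $\ddot y_\ell^{\,j}=y_\ell^{j+1}$, $j<\nu_\ell$. Each $a^\alpha(z)$ lies in $\Omega$, so it restricts to an element of $Y$. After subtracting sections of $F'$, which does not change $\pr{\sigma a^\alpha}{Z_\beta}$, these restrictions are $k$ independent combinations of $y_1^{\nu_1},\dots,y_m^{\nu_m}$. The remaining equations
\[
\Phi^\alpha(z,\ddot z):=\pr{a^\alpha(z)}{Ez-\ddot z}=0
\]
can therefore be solved for $k$ of the accelerations $\ddot y_\ell^{\nu_\ell}$. Take the other $d=m-k$ of them, together with $\ddot\vartheta$, as controls. After renumbering, we obtain the equations \NF{d}.

It remains to check \eqref{eq:nd}. Choose $\ddot z_0\in S_0$ with $Ez_0-\ddot z_0\in\ker\dd\phi(z_0)$. Since $F_1\subset T$, we have $\Phi(z_0,\ddot z_0)=0$ and
\[
\partial_{Z_\beta}\Phi^\alpha(z_0,\ddot z_0)=\pr{\sigma a^\alpha}{Z_\beta}+\pr{\partial_{Z_\beta}a^\alpha}{Ez_0-\ddot z_0}=\delta^\alpha_\beta .
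\]
Solving for $k$ accelerations multiplies $\Phi$ by an invertible matrix, which preserves the invertibility of this Jacobian at a zero of $\Phi$. This gives \eqref{eq:nd}.

\medskip\emph{Sharpness (iii).} Put $p=n-m-2$. Append to \eqref{eq:ex} a chain $\ddot\chi_1=\chi_2,\dots,\ddot\chi_p=y_1$, and $m-4$ decoupled, directly actuated coordinates. Let $\mathcal F$ be spanned by the latter coordinate directions.

The linear approximation of \eqref{eq:ex} at $0$ is $\ddot y_1=f_2$, $\ddot f_0=\theta$. It has the flat output $(y_1,y_2,f_0,f_1)$, which in Example 1 equals $(z_1,\dots,z_4)$ to first order. By Lemma \ref{lem:reg}(iii), system \eqref{eq:ex} is DMF-linearizable at $0$. The same argument applies to the extended system, with $\chi_1$ as the first free function and $z_1=\chi_1^{(2p)}$ if $p>0$.

Put $\omega'=\dd y_1+\theta\,\dd y_2$ and $\omega_j=\dd f_j-f_{j+1}\dd\theta$ for $j=0,1$. Then $J$ is spanned by $\omega'$, $\omega_0$ and the $\dd\chi_j$, and
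\[
\nabla\omega'=\dd\theta\otimes\dd y_2,\qquad\nabla\omega_0=\dd\theta\otimes\omega_1,\qquad\nabla\dd\chi_j=0 .
\]
So every parallel section of $J$ is a combination of the $\dd\chi_j$, and
\[
\G_1=\spn{\partial_\theta+f_1\partial_{f_0}+f_2\partial_{f_1},\ \partial_{f_2}}\oplus\mathcal F .
\]

Suppose that the system has the form \NF{d} at some point, and let $k=m-d$. The forms $\dd y^j_\ell$, $j<\nu_\ell$, of the normal form are $n-m-k$ independent parallel sections of $J$. Hence $k\ge2$. The $\vartheta$-directions span an involutive distribution $\mathcal K\subset\G_1$ of rank $k$.

A vector $X\in\mathcal F$ satisfies $\nabla_X\bar e\in\G$ for every section $\bar e$ of $e+\G$. This property is MF-invariant, and by \eqref{eq:nd} no nonzero $X\in\mathcal K$ has it. Thus $\mathcal K\cap\mathcal F=0$, and so $\G_1=\mathcal K\oplus\mathcal F$. But then $\omega_1$ vanishes on $\mathcal K$ while $\dd\omega_1=\dd\theta\wedge\dd f_2$ does not. This contradicts involutivity.
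\end{proof}

In \NF{d}, condition \eqref{eq:nd} allows us to solve for $\vartheta$. This extends \cite[Proposition 2]{io} as follows.

\begin{corollary}
Let $m\le3$ or $m=n-1$. Around every point of an open and dense subset of $\Ql$, and for suitable values of the controls, \ms{} has a flat output $h(x)=(y^1_1,\dots,y^1_m)$ that depends on configurations only, and $x$ is a function of even derivatives of $h$.
\end{corollary}

For two controls, the normal form can be recognized directly. We write $\nabla^2_{X,Y}=\nabla_X\nabla_Y-\nabla_{\nabla_XY}$, and we call a distribution parallel if it is preserved by all $\nabla_X$. Conditions for MF-linearizability are given in \cite{aut}.

\begin{theorem}\label{thm:two}
Let $m=2$, and consider the following conditions around a point $x_0$.
\begin{itemize}
\item[(DM1)] $\G_1$ has constant rank one. Write $\G_1=\spn{\xi}$ and $\G=\spn{g,\xi}$.
\item[(DM2)] $\HH=\spn{g,\xi,[\xi,g],[\xi,e]}$ has constant rank three and is parallel, and the sequence $\HH^0=\HH$, $\HH^{j+1}=\HH^j+[e,\HH^j]$ reaches $\mathrm TQ$.
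\item[(DM3)] For some symmetric $(0,2)$-tensor $\gamma$, the connection $\tilde\nabla_XY=\nabla_XY+\gamma(X,Y)g$ and its curvature $\tilde R$ satisfy, for all $X,Y,Z$,
\[
\tilde\nabla_X\xi\in\G_1,\qquad \tilde R(X,Y)Z\in\G_1,\qquad\tilde\nabla^2_{X,Y}e\in\HH .
\]
\end{itemize}
If they hold, then \ms{} has the form \NF{1} at $x_0$, so it is DMF-linearizable with one additional degree of freedom. Conversely, around every point of an open and dense subset of $\Ql$, the system either is MF-linearizable or satisfies (DM1)--(DM3).
\end{theorem}

\begin{remark}
Although (DM3) contains an unknown tensor, at generic points it can be checked by finitely many differentiations and algebraic operations. The procedure is given in the Appendix.
\end{remark}

\begin{proof}
\emph{Necessity.} By Theorem \ref{thm:nf}, we may assume the form \NF{0} or \NF{1}. In \NF{0}, and in \NF{1} with $b$ constant, replacing $\vartheta$ by $c$ gives a controllable linear system. So, on an open and dense set, it remains to consider \NF{1} with $\dd b\ne0$.

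In this case $J_1=\spn{\dd y}$, so $\G_1=\spn{\partial_\vartheta}$. The distribution $\HH$ is MF-invariant. By \eqref{eq:nd}, it is the common kernel of the parallel forms $\dd y_\ell^j$, $j<\nu_\ell$. Since $L_ey_\ell^j=y_\ell^{j+1}$ for these $j$, condition (DM2) follows.

The connection of the normal form is $\nabla+\gamma\otimes g+\gamma'\otimes\xi$ for some $\gamma,\gamma'$. The last term does not act on forms that annihilate $\xi$, so all $\dd y_\ell^j$ are $\tilde\nabla$-parallel. This gives the first two conditions of (DM3). The third follows from $\dd y_\ell^j(\tilde\nabla^2e)=\tilde\nabla\dd y_\ell^{j+1}=0$ for $j<\nu_\ell$.

\emph{Sufficiency.} By a feedback, replace $\nabla$ with $\tilde\nabla$. By (DM3), the annihilator of $\xi$ is a parallel subbundle with zero curvature. Its local parallel sections form a real vector space $Y$ of dimension $n-1$, and they are closed because $\tilde\nabla$ is symmetric. The distribution $\HH$ is also $\tilde\nabla$-parallel and contains $\xi$. So its annihilator is spanned by a subspace $L\subset Y$ of codimension two.

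For $\eta\in L$ put $\sigma\eta=L_e\eta=\dd(\eta(e))$. Then
\[
\tilde\nabla(\sigma\eta)=\eta(\tilde\nabla^2e)=0,\qquad(\sigma\eta)(\xi)=\eta([\xi,e])=0 ,
\]
so $\sigma$ maps $L$ into $Y$. A $\sigma$-invariant subspace of $L$ annihilates every $\HH^j$, hence is zero. By Lemma \ref{lem:chain}, there are two chains of functions $y_\ell^{j+1}=L_ey_\ell^j$ whose differentials form a basis of $Y$, with the non-final ones spanning $L$. They satisfy $\ddot y_\ell^{\,j}=y_\ell^{j+1}$ for $j<\nu_\ell$.

The two accelerations $\ddot y_\ell^{\nu_\ell}$ contain neither velocities nor the control along $\xi$. At least one of them, say the first, contains the control along $g$. Take it as $u_1$. Choose $\vartheta$ with $L_\xi\vartheta\ne0$, and take $\ddot\vartheta$ as $u_2$. We obtain the equations \NF{1}. Finally, $\mathrm{rank}\,\HH=3$ means $(\partial_\vartheta c,\partial_\vartheta b)\ne0$, which is \eqref{eq:nd}.
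\end{proof}

We now show that the mechanism of Example 1 rules out both a general bound and a general test.

\begin{theorem}\label{thm:neg}
\begin{enumerate}[(i)]
\item There is a family $\Sigma_\lambda$, $\lambda\in\R$, of systems \ms{} on $\R^{12}$ with $9$ controls, with data polynomial in $(x,\lambda)$, with the following properties. If $\lambda\notin\N$, then $\Sigma_\lambda$ is nowhere DMF-linearizable. If $\lambda\ge3$ is an integer, then $\Sigma_\lambda$ is DMF-linearizable at the equilibrium $0$, and every regular linearizing compensator, at any point, has $d\ge\lambda-10$ degrees of freedom.
\item No algorithm decides whether a system \ms{} on $\R^n$, given by polynomials with rational coefficients, is DMF-linearizable at $0$. The same holds for DMF-linearizability at some point. Here $n$ and $m$ are part of the input.
\end{enumerate}
\end{theorem}

The proof attaches mechanical systems to linear partial differential equations with the parameter $\sigma$. Let $\theta\in\R^D$, $D\ge2$, and $\partial_i=\partial/\partial\theta^i$. Let $\A\subset\R[\partial_1,\dots,\partial_D]$ be spanned by a finite list of operators. We assume that the list starts with $1$ and that each later member is a real combination of operators $\partial_iA$ with $A$ earlier in the list. Put
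\[
\A_1=\A+\sum_i\partial_i\A,\qquad \A_2=\A_1+\sum_i\partial_i\A_1 .
\]
Consider the equations
\begin{equation}\label{eq:pde}
\sigma\,C_\alpha v=P_\alpha(\theta)v\quad\text{for all }\alpha,\qquad Av=0\quad\text{for all }A\in\NN .
\end{equation}
Here the $C_\alpha\in\A$ are independent, the $P_\alpha(\theta)\in\A_2$ are polynomial in $\theta$, and $\NN\subset\A_2$ is a subspace. We assume that, for some subspace $\B\supset\A$,
\begin{equation}\label{eq:dec}
\A_2=\B\oplus\NN\oplus\bigoplus_\alpha\R P_\alpha(0),\qquad P_\alpha(0)\neq0 .
\end{equation}
A \emph{polynomial solution} of \eqref{eq:pde} is a solution $v$ that is a polynomial in $\sigma$ whose coefficients are smooth functions of $\theta$ on an open set.

Let $Q$ be the set of triples $(\theta,f,c)\in\R^D\times\A_2^*\times\A^*$ such that $f_A=0$ for $A\in\NN$ and $c_{C_\alpha}=f_{P_\alpha(\theta)}$ for all $\alpha$. The vector $\theta$ and the free components of $f$ and $c$ are global coordinates on $Q$. Consider the system
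\begin{equation}\label{eq:js}
\begin{gathered}
\ddot\theta^i=\theta^{i+1}\qquad(1\le i<D),\\
\ddot f_A-f_{\partial_iA}\ddot\theta^i-2\dot f_{\partial_iA}\dot\theta^i+f_{\partial_i\partial_jA}\dot\theta^i\dot\theta^j=c_A\qquad(A\in\A),
\end{gathered}
\end{equation}
whose controls are the accelerations of the remaining coordinates. It is a polynomial system \ms{} with $e(0)=0$ and $m=1+\dim\B$.

\begin{lemma}\label{lem:pde}
\begin{enumerate}[(a)]
\item Assume that no nonzero $A\in\R(\sigma)\otimes\B$ satisfies $(Av)(0)=0$ for all polynomial solutions $v$ analytic near $\theta=0$. Then \eqref{eq:js} is DMF-linearizable at $0$.
\item Assume that \eqref{eq:js} is DMF-linearizable at some point with $d$ additional degrees of freedom, and let $A_*\in\A_2\setminus(\A+\NN)$. Then \eqref{eq:pde} has a polynomial solution $v$ with $\deg_\sigma v\le n+d-2$ and $A_*v\not\equiv0$.
\end{enumerate}
\end{lemma}

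\begin{proof}
(a) Choose analytic polynomial solutions $v_2,\dots,v_m$ such that the matrix $((Av_\ell)(0))$, with $A$ running over a basis of $\B$, is invertible over $\R(\sigma)$. For arbitrary functions $z_1(t),\dots,z_m(t)$ put
\[
W(t,\theta)=\sum_{\ell=2}^m v_\ell(\theta,\partial_t^2)\,z_\ell(t),\qquad \theta^i(t)=z_1^{(2i-2)}(t).
\]
Set $f_A=AW$ and $c_A=\partial_t^2AW$, evaluated at $(t,\theta(t))$. This curve lies in $Q$ by \eqref{eq:pde} and satisfies \eqref{eq:js} by \eqref{eq:id}. It is an analytic function $\phi$ of finitely many even derivatives of the $z_\ell$.

The linear approximation of \eqref{eq:js} at $0$ is $\ddot\theta^i=\theta^{i+1}$, $\ddot f_A=c_A$, with $c_{C_\alpha}=f_{P_\alpha(0)}$. By \eqref{eq:dec}, it has the flat output $(\theta^1,f|_\B)$. So Lemma \ref{lem:reg}(iii) applies.

(b) For $A\in\A_1$ put $\omega_A=\dd f_A-f_{\partial_iA}\dd\theta^i$. Then $J$ is spanned by the parallel forms $\dd\theta^i$, $i<D$, and by the $\omega_A$ with $A\in\A$. The latter satisfy
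\[
\nabla\omega_A=\dd\theta^i\otimes\omega_{\partial_iA},\qquad\omega_A(e)=c_A .
\]
We regard functions on $Q$ as functions on $U$ through $\phi$. By \eqref{eq:basic}, $\dd\theta^i=\sigma^{i-1}\zeta$ for $1\le i\le D$, with a constant $\zeta\ne0$. So $\theta$ is an affine function of $z$, and we may take its level sets in $U$ connected.

Put $a_A=\phi^*\omega_A$. For $A\in\A$, \eqref{eq:basic} shows that $a_A$ depends on $\theta$ only and that $\partial_ia_A=a_{\partial_iA}$. Hence $a_A$ depends on $\theta$ only for all $A\in\A_1$. For such $A$, the differential of $f_A-\pr{a_A(\theta)}{z}$ is a combination of the $\dd\theta^i$. So this difference is a function $h_A(\theta)$, and comparing the coefficients of $\dd\theta^i$ gives
\[
f_{\partial_iA}=\pr{\partial_ia_A(\theta)}{z}+\partial_ih_A(\theta),\qquad A\in\A_1 .
\]
Therefore, modulo $\R[\sigma]\zeta$, we have $\dd f_A\equiv a_A$ and $\dd f_{\partial_iA}\equiv\partial_ia_A$ for $A\in\A_1$. Write $a$ for $a_A$ with $A=1$. Induction along the list defining $\A$ gives
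\[
\dd f_A\equiv Aa\quad\text{modulo }\R[\sigma]\zeta,\qquad A\in\A_2 .
\]
Now differentiate the identities $\pr{\sigma a_{C_\alpha}}{z}=f_{P_\alpha(\theta)}$, which come from \eqref{eq:basic}, and the identities $f_A=0$, $A\in\NN$. We find that $a(\theta)$ satisfies \eqref{eq:pde} modulo $\R[\sigma]\zeta$.

The forms $\dd\theta^D$ and $\dd f_{A_*}$ are independent on $\G$. By Lemma \ref{lem:reg}(ii), $A_*a$ is not everywhere proportional to $\zeta$ over $\R(\sigma)$. So some $2\times2$ minor $v$ of the matrix with rows $a(\theta)$ and $\zeta$ has $A_*v\not\equiv0$. This minor is $\R[\sigma]$-linear in $a$ and vanishes on $\R[\sigma]\zeta$, so it solves \eqref{eq:pde}. If it uses the columns $\ell\ne\ell'$, its degree is at most $(N_\ell-1)+(N_{\ell'}-1)\le n+d-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
(i) Take $\theta=(p,s)$, $\A=\spn{1,\partial_p}$, $\NN=0$, and the single equation
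\begin{equation}\label{eq:lam}
\sigma\,\partial_pv=(\partial_p\partial_s^2+p\,\partial_p-\lambda)\,v .
\end{equation}
The space $\A_2$ is spanned by nine monomials. Let $\B$ be spanned by the eight different from $\partial_p\partial_s^2$. The resulting system $\Sigma_\lambda$ has $n=2+9+1=12$ and $m=9$.

For $\lambda\in\N$ and $\kappa\in\R$, the function $v=\mathrm e^{\kappa s}(\sigma-\kappa^2-p)^\lambda$ is a polynomial solution. With $[\lambda]_\alpha=\lambda(\lambda-1)\cdots(\lambda-\alpha+1)$, we have
\begin{equation}\label{eq:sym}
\frac{(\partial_p^\alpha\partial_s^\beta v)(0)}{v(0)}=(-1)^\alpha[\lambda]_\alpha\,\frac{\kappa^\beta}{(\sigma-\kappa^2)^\alpha}.
\end{equation}
By uniqueness of partial fractions, the functions $\kappa^\beta(\sigma-\kappa^2)^{-\alpha}$ of $\kappa$, with $\alpha=0$ or $\beta\le1$, are independent over $\R(\sigma)$. All monomials of $\B$ are of this type and have $\alpha\le3$. So Lemma \ref{lem:pde}(a) applies for every integer $\lambda\ge3$.

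Conversely, let $v\not\equiv0$ be a polynomial solution. Differentiating \eqref{eq:lam} gives
\begin{equation}\label{eq:desc}
(\sigma-\partial_s^2-p)\,\partial_p^{j+1}v=(j-\lambda)\,\partial_p^jv .
\end{equation}
The operator $\sigma-\partial_s^2-p$ raises the degree in $\sigma$ by exactly one. Hence each nonzero $\partial_p^{j+1}v$ has smaller degree than $\partial_p^jv$. So there is a last nonzero derivative $\partial_p^jv$, and $j\le\deg v$. For this $j$, \eqref{eq:desc} gives $\lambda=j$. Lemma \ref{lem:pde}(b), with $A_*=\partial_s$, now shows that linearizability implies $\lambda\in\N$ and $\lambda\le d+10$.

(ii) We turn $\lambda$ into an eigenvalue. Encoding Diophantine equations by integer eigenvalues of linear differential operators is a known device; see \cite{dl}. Let $\Pi$ be a nonconstant polynomial in $k$ variables with integer coefficients. Take $\theta=(p,s,q,\tau)\in\R^k\times\R^k\times\R^k\times\R$ and the equations
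\begin{equation}\label{eq:dio}
\sigma\,\partial_{p_r}v=(\partial_{p_r}\partial_{s_r}^2+p_r\partial_{p_r}-\partial_{q_r})\,v\quad(1\le r\le k),\qquad \partial_\tau^3\,\Pi(\partial_q)\,v=0 .
\end{equation}
Let $\A$ be spanned by the $\partial_q^\gamma$ with $|\gamma|\le\deg\Pi$, the $\partial_{p_r}$, $\partial_\tau$ and $\partial_\tau\Pi(\partial_q)$. Let $\NN=\R\,\partial_\tau^3\Pi(\partial_q)$.

In elements of $\A_2$, the only monomial divisible by $\partial_{p_r}\partial_{s_r}^2$ is that monomial itself. Moreover, these elements have degree at most three in $\partial_\tau$, and their parts of degree three are combinations of $\partial_\tau^3$ and $\partial_\tau^3\Pi(\partial_q)$. Let $\B$ consist of the elements that contain none of the $\partial_{p_r}\partial_{s_r}^2$ and whose part of degree three is a real multiple of $\partial_\tau^3$. Then $\A\subset\B$ and \eqref{eq:dec} holds. The system \eqref{eq:js} has rational coefficients and is computable from $\Pi$.

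Suppose that $\Pi(\lambda^*)=0$ for some $\lambda^*\in\N^k$. For $\lambda\in\N^k$ and $\kappa\in\R^k$ put
\[
v_{\lambda,\kappa}=\prod_{r=1}^k\mathrm e^{\lambda_rq_r+\kappa_rs_r}(\sigma-\kappa_r^2-p_r)^{\lambda_r}.
\]
The functions $\tau^hv_{\lambda,\kappa}$ with $h\le2$, and the function $\tau^3v_{\lambda^*,0}$, solve \eqref{eq:dio}. Let $A=\sum_{h=0}^3A_h\partial_\tau^h\in\R(\sigma)\otimes\B$ annihilate all of them at $0$. Then $(A_hv_{\lambda,\kappa})(0)=0$ for $h\le2$. As in \eqref{eq:sym}, a monomial $\partial_p^\alpha\partial_s^\beta\partial_q^\gamma$ of $A_h$ contributes the factor
\[
\prod_{r=1}^k(-1)^{\alpha_r}[\lambda_r]_{\alpha_r}\,\lambda_r^{\gamma_r}\,\kappa_r^{\beta_r}(\sigma-\kappa_r^2)^{-\alpha_r},
\]
where $\alpha_r=0$ or $\beta_r\le1$ for each $r$. These functions of $(\lambda,\kappa)$ are independent over $\R(\sigma)$: partial fractions separate the pairs $(\alpha,\beta)$, and the powers of $\lambda$ then separate the $\gamma$. Thus $A_0=A_1=A_2=0$. The coefficient $A_3$ is a scalar, and the solution $\tau^3v_{\lambda^*,0}$ forces $A_3=0$. By Lemma \ref{lem:pde}(a), the system is DMF-linearizable at $0$.

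Conversely, suppose that it is DMF-linearizable somewhere. Lemma \ref{lem:pde}(b), with $A_*=\partial_\tau^3$, gives a polynomial solution $v$ with $v'=\partial_\tau^3v\not\equiv0$. Then $\Pi(\partial_q)v'=0$ and, for every multi-index $\alpha$,
\[
(\sigma-\partial_{s_r}^2-p_r)\,\partial_{p_r}\partial_p^\alpha v'=(\alpha_r-\partial_{q_r})\,\partial_p^\alpha v' .
\]
By the degree argument of (i), there is $\alpha\in\N^k$ such that $v''=\partial_p^\alpha v'\not\equiv0$ and $\partial_{p_r}v''\equiv0$ for all $r$. Hence $\partial_{q_r}v''=\alpha_rv''$, and so $0=\Pi(\partial_q)v''=\Pi(\alpha)v''$. Thus $\Pi(\alpha)=0$.

So the system is DMF-linearizable at $0$ if $\Pi$ has a zero in $\N^k$, and nowhere otherwise. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}, no algorithm decides whether an integer polynomial has a zero in natural numbers.
\end{proof}

\section{Examples}\label{sec:EX}

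\subsection{The planar aircraft}
The planar VTOL aircraft has coordinates $(x_1,x_2,\theta)$, $\Gamma=0$, $e=-\partial_{x_2}$, and the control vector fields
\[
g=-\sin\theta\,\partial_{x_1}+\cos\theta\,\partial_{x_2},\qquad \xi=\varepsilon\cos\theta\,\partial_{x_1}+\varepsilon\sin\theta\,\partial_{x_2}+\partial_\theta .
\]
We have $\nabla\xi=\varepsilon\,\dd\theta\otimes g$ and $\nabla_{\partial_\theta}g\notin\G$. So $\G_1=\spn{\xi}$, and $\HH=\mathrm TQ$. Condition (DM3) holds with $\gamma=-\varepsilon\,\dd\theta\otimes\dd\theta$, because the differentials of
\[
y_1=x_1-\varepsilon\sin\theta,\qquad y_2=x_2+\varepsilon\cos\theta
\]
are then parallel and annihilate $\xi$. Theorem \ref{thm:two} thus recovers the flat output of \cite{mdp}.

\subsection{Robots with elastic joints}
Spong's model \cite{spong},
\[
M(q)\ddot q+C(q,\dot q)\dot q+P(q)+K(q-\psi)=0,\qquad I\ddot\psi+K(\psi-q)=u,
\]
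is static feedback linearizable in the classical sense. Here $J=\spn{\dd q}$ is parallel. Its curvature is that of the inertia metric $M(q)$, and mechanical feedback does not change it. By Proposition \ref{prop:curv}, the model is not DMF-linearizable at any point where $M(q)$ has nonzero curvature.

\subsection{A crane with two suspended masses}
Two point masses hang in series from a fully actuated point in a vertical plane. Let $y\in\R^2$ be the position of the lower mass. Let $\mathbf t(\theta_1),\mathbf t(\theta_2)$ be the unit directions of the two links, $\mathbf n(\theta_1),\mathbf n(\theta_2)$ their normals, and $\mathbf a$ the acceleration of gravity. The centre of mass is $\bar y=y+l\,\mathbf t(\theta_1)$ for a constant $l>0$, and the equations are
\[
\mathbf n(\theta_1)\cdot(\ddot y-\mathbf a)=0,\qquad \mathbf n(\theta_2)\cdot(\ddot{\bar y}-\mathbf a)=0 .
\]
They determine $\theta_1$ and then $\theta_2$, so $y$ is a flat output.

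Here $J_1=\spn{\dd y,\dd\theta_1}$ and $\xi=\partial_{\theta_2}$. In particular, $\G$ is not parallel, so the system is not MF-linearizable. The form $\omega=\mathbf n(\theta_1)\cdot\dd y$ annihilates $\HH$, so (DM2) would require $\HH=\ker\omega$ to be parallel. This fails everywhere, since $\nabla\omega=\pm\,\dd\theta_1\otimes(\mathbf t(\theta_1)\cdot\dd y)$. By Theorem \ref{thm:two}, $\Ql$ is empty. The crane is configuration flat, yet no regular mechanical compensator of any size linearizes it.

\section{Conclusions}

For $m\le3$ and for $m=n-1$, linearization by an arbitrary regular mechanical compensator reduces, at generic points, to a static mechanical feedback and at most $m-1$ double integrators. For $m=2$ the reduction gives a finite test on $Q$. In high dimensions the problem contains the search for polynomial solutions of linear partial differential equations with a spectral parameter, and this excludes both a dimensional bound and an algorithm.

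Several questions are left open. We have not given a finite test for \NF{d} when $m\ge3$, and our normal form theorem does not cover singular points. We do not know the smallest dimensions in which the size of the compensator is unbounded. Finally, our counterexamples use general symmetric connections, and it is natural to ask whether Theorem \ref{thm:neg} persists for Lagrangian systems with potential forces.

\section{Appendix}

\begin{lemma}\label{lem:chain}
Let $L$ be a subspace of a finite-dimensional real vector space $Y$, and let $\sigma:L\to Y$ be linear. Assume that no nonzero subspace $L'\subset L$ satisfies $\sigma L'\subset L'$. Then $Y$ has a basis $y_\ell^j$, with $1\le\ell\le\dim Y-\dim L$ and $1\le j\le\nu_\ell$, such that the elements with $j<\nu_\ell$ span $L$ and satisfy $\sigma y_\ell^j=y_\ell^{j+1}$.
\end{lemma}

\begin{proof}
Extend $\sigma$ to an endomorphism of $Y$. Its transpose and the annihilator of $L$ form a linear control system on $Y^*$, and the assumption says that this system is controllable. By Brunovsk\'y's theorem \cite{bru}, linear coordinates and a linear feedback bring it to chains of integrators. Feedback does not affect $\sigma|_L$, so these coordinates form the required basis.
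\end{proof}

\noindent\textbf{Verification of (DM3).} Assume (DM1) and (DM2), and write $\HH=\spn{g,\xi,g'}$. Then $\nabla_Xg\equiv\pi(X)g'$ modulo $\G$, and the one-form $\pi$ does not vanish because $g\notin\G_1$. We have
\begin{align*}
\tilde\nabla_X\xi&=\nabla_X\xi+\gamma(X,\xi)g,\qquad\quad
\tilde\nabla^2_{X,Y}e\equiv\nabla^2_{X,Y}e-\gamma(X,Y)\nabla_ge\quad\text{modulo }\HH,\\
\tilde R(X,Y)Z&=R(X,Y)Z+\gamma(Y,Z)\nabla_Xg-\gamma(X,Z)\nabla_Yg\\
&\quad+\big[(\nabla_X\gamma)(Y,Z)-(\nabla_Y\gamma)(X,Z)+\gamma(X,g)\gamma(Y,Z)-\gamma(Y,g)\gamma(X,Z)\big]g .
\end{align*}
Modulo $\G$, the curvature condition is the linear algebraic system
\[
R(X,Y)Z+\big(\pi(X)\gamma(Y,Z)-\pi(Y)\gamma(X,Z)\big)g'\in\G .
\]
If it has no solution, (DM3) fails. Otherwise its symmetric solutions are $\gamma=\gamma_0+\mu\,\pi\otimes\pi$, with one unknown function $\mu$.

Substitute this expression into (DM3). The terms in $\mu^2$ cancel, and derivatives of $\mu$ enter only through $(\dd\mu\wedge\pi)(X,Y)\,\pi(Z)$. So, for a frame $X_1,\dots,X_{n-1}$ of $\ker\pi$, condition (DM3) becomes
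\begin{equation}\label{eq:mu}
L_{X_r}\mu=p_r\mu+q_r,\qquad1\le r\le n-1,
\end{equation}
together with finitely many equations $p\mu+q=0$. All the coefficients are known functions.

Involutivity of $\ker\pi$ is necessary, since (DM1)--(DM3) imply \NF{1}, where $\pi$ is proportional to $\dd b$. When it holds, the commutators of the equations \eqref{eq:mu} give finitely many further equations $p\mu+q=0$. Around every point of an open and dense set, one of two cases occurs. If some $p$ is nonzero, then $\mu=-q/p$, and we check the remaining equations by substitution. If all $p$ vanish identically, then by the Frobenius theorem a solution exists if and only if all $q$ vanish identically.

\end{document}
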